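# A SHORT PROOF OF A CORRECTED THEOREM ON DENSITY ESTIMATION FOR A MIXED MEASURE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note concerns the pointwise estimation of $f$ from independent observations $(X_m,Y_m)$, $1\le m\le n$, with probability law

$$\mu=f(x,y)\,dx\,dy+\sum_{j=1}^{q}a'_j\,\delta_{(w_{1j},w_{2j})}+\sum_{i=1}^{q'}\nu_i . \tag{1}$$

Here $a'_j>0$, and $\nu_i$ is the image of $\varphi_i(u)\,du$ under $u\mapsto(u,a_iu+b_i)$. The functions $f$ and $\varphi_i$ are nonnegative and uniformly continuous. Being integrable, they are also bounded.

Away from the jump points and the lines, Sabre (2003) uses the kernel estimate of (Rosenblatt, 1956) and (Parzen, 1962), with bandwidth $h$. Elsewhere he smooths it with four windows. His main result (theorems 2.1–2.3) states that this procedure is asymptotically unbiased and consistent at every point. For smooth $f$, it gives a bias $O(h^2)$ and a variance $O(1/(nh^2))$, up to terms involving the tails of the kernels.

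Our aim is a short proof of this result. However, **the printed statement is false in two respects**, as the examples of section 5 show.

1. The windows are assumed much wider than $h$, and the bias bound omits their squared widths.
2. On a line of nonzero slope, the printed hypotheses allow the bias to tend to infinity and the variance bound to fail.

We therefore prove a corrected theorem for the same estimate. The bias bound gains the squared window widths and a term for each line through the point. The only added hypothesis is that these line terms tend to zero. It is void off the lines, automatic for horizontal lines, and necessary for each line whose density is positive at the point. We also show how to recover the announced rates by changing the tuning or the estimate.

The proof rests on positivity. The smoothing weights, although defined as differences, are probability densities. The smoothed estimate is thus the ordinary one averaged over a small random shift, and one computation of the mean covers both. The estimate is also an average of bounded nonnegative variables, so its mean controls its variance. This replaces the nine-region decomposition and all the covariance calculations of the original argument.

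The estimate, the vanishing of the weights near zero, the three-part decomposition of the mean and the idea of separating the scales of the two coordinates are due to Sabre (2003). Double windows come from the analysis of mixed spectra, see (Priestley, 1981) and (Sabre, 1995). The Taylor and second-moment arguments are standard in kernel estimation. Estimation of the continuous part of a mixed law was already the subject of (Akonom, 1978), and (Sabre, 2010) studies tests and asymptotic normality in model (1). Saha and Ramdas (2025) handle unknown atoms by discarding repeated observations. Their density theorem concerns the $L^1$ error of that different estimate, in a model without lines. We know of no other proof of the result considered here.

Section 2 states the corrected result and section 3 recovers the classical rates. The proofs are in section 4 and the counterexamples in section 5. The separate problem of estimating $a'_j$ and $\varphi_i$ is not considered.

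## 2. KERNEL ESTIMATES OF THE DENSITY

*Notation.* The point $z=(x,y)$ is fixed, and constants may depend on it. We omit the index $n$ from the tuning sequences. *Consistent* means convergent in mean square. We call $f$ *smooth* if it is twice differentiable with bounded first and second partial derivatives. Put

$$I(z)=\{i:\ y=a_ix+b_i\}.$$

Given intervals $[\alpha_{rj},\beta_{rj}]\ni w_{rj}$, let $\boldsymbol A$ be the union of the $q'$ lines and the strips $[\alpha_{1j},\beta_{1j}]\times\mathbb R$ and $\mathbb R\times[\alpha_{2j},\beta_{2j}]$.

We assume throughout:

**(K)** $K_1,K_2$ are continuous, even probability densities, nonincreasing on $[0,\infty)$, with finite second moments. Moreover $h\to0$ and $nh^2\to\infty$.

### 2.1. *Estimation outside $\boldsymbol A$*

With $k_r(t)=h^{-1}K_r(t/h)$, let

$$\hat f_n(x,y)=\frac1n\sum_{m=1}^n k_1(x-X_m)\,k_2(y-Y_m). \tag{2}$$

**Theorem 2.1.** *For $z\notin\boldsymbol A$, the estimate $\hat f_n(z)$ is asymptotically unbiased and consistent, with variance $O(1/(nh^2))$. If $f$ is smooth, its bias is $O(h^2)$.*

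### 2.2. *Estimation inside $\boldsymbol A$*

The assumptions on the windows are as follows.

**(W)** $W^{(1)},\dots,W^{(4)}$ are even probability densities vanishing outside $[-1,1]$. The positive sequences $M_1\ne M_2$ and $L_1\ne L_2$ tend to infinity, and

$$W^{(2)}(M_2u)=W^{(1)}(M_1u)\quad(|u|<1/M_1),\qquad W^{(4)}(L_2v)=W^{(3)}(L_1v)\quad(|v|<1/L_1).$$

Moreover $\varepsilon_1:=k_1(1/M_1)\to0$ and $\varepsilon_2:=k_2(1/L_1)\to0$.

Both (K) and (W) are taken from (Sabre, 2003). That paper also assumes

$$M_rh\to0,\qquad L_rh\to0\qquad(r=1,2), \tag{3}$$

which we do not need. Define

$$S_n(u)=\frac{W^{(2)}(M_2u)-W^{(1)}(M_1u)}{1/M_2-1/M_1},\qquad R_n(v)=\frac{W^{(4)}(L_2v)-W^{(3)}(L_1v)}{1/L_2-1/L_1},$$

$$\hat g_n(x,y)=\iint S_n(u)R_n(v)\,\hat f_n(x-u,y-v)\,du\,dv. \tag{4}$$

The indices 3 and 4 are interchanged in the printed definition of $R_n$. We take the version used in Sabre's proofs.

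The effective kernel of $\hat g_n$ is the product of $S_n*k_1$ and $R_n*k_2$. Its integral along the line of slope $a$ through the origin is

$$\Lambda_n(a)=\int (S_n*k_1)(t)\,(R_n*k_2)(at)\,dt.$$

Our added hypothesis is:

**(L)** $\Lambda_n(a_i)\to0$ for every $i\in I(z)$.

**Theorem 2.2.** *Assume (W), and let $z$ be any point of $\mathbb R^2$. Under (L), $\hat g_n(z)$ is asymptotically unbiased. If in addition $f$ is smooth, then*

$$\mathrm E\hat g_n(z)-f(z)=O\Big(h^2+\mu(\{z\})\,\varepsilon_1\varepsilon_2+M_2^{-2}+L_2^{-2}+\sum_{i\in I(z)}\Lambda_n(a_i)\Big). \tag{5}$$

*Conversely, if $\hat g_n(z)$ is asymptotically unbiased, then $\Lambda_n(a_i)\to0$ for every $i\in I(z)$ with $\varphi_i(x)>0$.*

The first two terms of (5) are covered by the printed bound. The others are the correction.

**Theorem 2.3.** *Under (W) and (L), $\hat g_n(z)$ is consistent, with variance $O(1/(nh^2))$. If moreover $W^{(2)},W^{(4)}$ are bounded and $M_2/M_1$, $L_2/L_1$ stay bounded away from 1, the variance is also $O(M_2L_2/n)$.*

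*Remark 2.1.* Condition (L) is easy to check. Under (W) we always have $\Lambda_n(0)\le\varepsilon_2$. If $a\neq0$ and $M_2\ge2|a|L_1$, then

$$\Lambda_n(a)\le k_2\Big(\frac1{4L_1}\Big)+\frac1{|a|}\,k_1\Big(\frac1{4|a|L_1}\Big)=O(h^2L_1^3). \tag{6}$$

A similar separation, $M_2>a_iL_1$, is introduced during Sabre's proof, but is absent from his statement.

### 2.3. *The univariate case*

Suppose that $\mu$ is a law on $\mathbb R$, the sum of $f(x)\,dx$ and finitely many atoms. Deleting the second coordinate and the lines from the proofs shows that $\hat g_n(x)$ is asymptotically unbiased and consistent at every $x$, with no added hypothesis. Its variance is $O(1/(nh))$. For smooth $f$, its bias is $O(h^2+M_2^{-2}+\mu(\{x\})\varepsilon_1)$.

## 3. RECOVERY OF THE CLASSICAL RATES

Put $\bar a=\max(1,|a_1|,\dots,|a_{q'}|)$. For a sequence $\ell\to\infty$, take

$$W^{(1)}=\dots=W^{(4)}=\tfrac12\mathbf 1_{[-1,1]},\qquad (L_2,L_1,M_2,M_1)=(\ell,\,2\ell,\,4\bar a\ell,\,8\bar a\ell). \tag{7}$$

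**Theorem 3.1.** *Let $f$ be smooth, use (7), and let $z\in\mathbb R^2$.*

*(a) If $\ell=n^{1/6}$ and $h=n^{-5/12}$, then (W), (L) and (3) hold, and $\mathrm E(\hat g_n(z)-f(z))^2=O(n^{-2/3})$.*

*(b) If $K_1,K_2$ vanish outside $[-1,1]$ and $\ell=1/(8\bar ah)$, then $\hat g_n(z)$ has bias $O(h^2)$ and variance $O(1/(nh^2))$.*

Part (a) keeps all the original hypotheses and reaches the best order of mean squared error that the printed bounds would give, namely the minimum of $h^4+1/(nh^2)$. Part (b) gives the printed rates themselves, but abandons (3).

When the union $N$ of the jump points and lines is known exactly, no windows are needed. Let $\tilde f_n$ be the estimate (2) with the terms for which $(X_m,Y_m)\in N$ omitted, the divisor remaining $n$. This is an analogue, for known support, of the deletion used in (Saha and Ramdas, 2025).

**Theorem 3.2.** *All the conclusions of theorem 2.1 hold for $\tilde f_n$ at every point of $\mathbb R^2$.*

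## 4. PROOFS

### 4.1. *A common computation*

**The weights.** By (W), the numerator of $S_n$ is zero for $|u|<1/M_1$ and equals $W^{(2)}(M_2u)\ge0$ for $|u|>1/M_1$. Its integral is the denominator. Hence $S_n$ is an even probability density, and so is $R_n$. Independent variables $U,V$ with these densities satisfy, almost surely,

$$1/M_1\le|U|\le1/M_2,\qquad 1/L_1\le|V|\le1/L_2. \tag{8}$$

We can now write $\hat g_n(z)$ as

$$T_n=\frac1n\sum_{m=1}^nG(X_m,Y_m),\qquad G(s,t)=\mathrm Ek_1(x-U-s)\;\mathrm Ek_2(y-V-t).$$

Taking $U=V=0$ instead gives $T_n=\hat f_n(z)$. The rest of this subsection applies to both choices.

**The variance.** Since $0\le G\le k_1(0)k_2(0)$,

$$\operatorname{Var}T_n\le\frac1n\int G^2\,d\mu\le\frac{\sup G}{n}\,\mathrm ET_n\le\frac{K_1(0)K_2(0)}{nh^2}\,\mathrm ET_n. \tag{9}$$

Thus asymptotic unbiasedness implies both the variance bound $O(1/(nh^2))$ and consistency.

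**The mean.** Let $\xi,\eta$ have densities $K_1,K_2$, with $\xi,\eta,U,V$ independent. Put $\Delta=(U+h\xi,\,V+h\eta)$ and $d_i=y-a_ix-b_i$. Integrate $G$ against (1), substituting $u=x-U-s$ on each line. Tonelli's theorem gives

$$\mathrm ET_n=F+\sum_jB_j+\sum_iC_i, \tag{10}$$

with the nonnegative terms

$$\begin{aligned}
F&=\mathrm Ef(z-\Delta),\\
B_j&=a'_j\,\mathrm Ek_1(x-w_{1j}-U)\;\mathrm Ek_2(y-w_{2j}-V),\\
C_i&=\mathrm E\int k_1(s)\,k_2(d_i+a_iU-V+a_is)\,\varphi_i(x-U-s)\,ds.
\end{aligned}$$

**The continuous part.** We have $\mathrm E\Delta=0$ and $\mathrm E|\Delta|^2=\mathrm EU^2+\mathrm EV^2+O(h^2)\to0$. Since $f$ is bounded and continuous, $F\to f(z)$. If $f$ is smooth, the linear term of Taylor's formula has mean zero, so

$$F-f(z)=O(h^2+\mathrm EU^2+\mathrm EV^2). \tag{11}$$

**The tails.** For $s>0$, monotonicity gives $s^3K_r(s)/3\le\int_0^\infty u^2K_r(u)\,du$. Hence, for a constant $c$,

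$$k_r(t)\le c\,h^2|t|^{-3}\qquad(t\ne0). \tag{12}$$

Let $\kappa_a(t)=\int k_1(s)k_2(t+as)\,ds$, so that $\kappa_0=k_2$. For every $s$, either $|t+as|\ge|t|/2$ or $|as|\ge|t|/2$. Bounding the corresponding factor and integrating the other gives

$$\kappa_a(t)\le k_2\Big(\frac t2\Big)+\frac1{|a|}\,k_1\Big(\frac t{2a}\Big)\qquad(a\neq0). \tag{13}$$

By definition,

$$C_i\le\|\varphi_i\|_\infty\,\mathrm E\kappa_{a_i}(d_i+a_iU-V). \tag{14}$$

If $i\notin I(z)$, then $|d_i+a_iU-V|\ge|d_i|/2>0$ for large $n$. So (12)–(14) give

$$C_i=O(h^2)\qquad(i\notin I(z)). \tag{15}$$

### 4.2. *Proof of theorem 2.1*

Take $U=V=0$. Since $z\notin\boldsymbol A$, we have $x\ne w_{1j}$ and $y\ne w_{2j}$, so $B_j=O(h^4)$ by (12). Also $I(z)$ is empty, so (10) and (15) give $\mathrm E\hat f_n(z)=F+O(h^2)$. The theorem follows from $F\to f(z)$, (11) and (9). ∎

### 4.3. *Proof of theorem 2.2 and remark 2.1*

Take $U,V$ with densities $S_n,R_n$. By (8) and (12), the first expectation in $B_j$ is at most $\varepsilon_1$ if $x=w_{1j}$, and is $O(h^2)$ otherwise. The second is bounded in the same way. Hence $B_j\le a'_j\varepsilon_1\varepsilon_2$ if $z=(w_{1j},w_{2j})$, and $B_j=O(h^2)$ otherwise.

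The substitution $t=U+s$ shows that

$$\Lambda_n(a)=\mathrm E\int k_1(t-U)\,k_2(at-V)\,dt=\mathrm E\kappa_a(aU-V). \tag{16}$$

For $i\in I(z)$ we have $d_i=0$, so (14) reads $C_i\le\|\varphi_i\|_\infty\Lambda_n(a_i)$. Together with (10) and (15), these bounds give

$$\mathrm E\hat g_n(z)=F+O\Big(h^2+\mu(\{z\})\,\varepsilon_1\varepsilon_2+\sum_{i\in I(z)}\Lambda_n(a_i)\Big).$$

Under (L) this tends to $f(z)$. For smooth $f$, (11) and (8) give (5).

Conversely, suppose that $\mathrm E\hat g_n(z)\to f(z)$. The terms of (10) are nonnegative and $F\to f(z)$, so every $C_i\to0$. Let $i\in I(z)$ with $\varphi_i(x)>0$. Choose $\gamma,\delta>0$ such that $\varphi_i\ge\gamma$ on $[x-2\delta,x+2\delta]$. Once $1/M_2\le\delta$, splitting the integral defining $\kappa_{a_i}$ at $|s|=\delta$ gives

$$\Lambda_n(a_i)\le\frac{C_i}{\gamma}+k_2(0)\,\mathrm P(|h\xi|>\delta)=\frac{C_i}{\gamma}+O(h)\to0,$$

by Chebyshev's inequality.

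For the remark, (16) and (8) give $\Lambda_n(0)=\mathrm Ek_2(V)\le\varepsilon_2$. If $M_2\ge2|a|L_1$, then $|aU-V|\ge1/(2L_1)$, and (6) follows from (16), (13) and (12). ∎

### 4.4. *Proof of theorem 2.3*

The first assertion follows from theorem 2.2 and (9). Under the further assumptions, $\sup G\le\|S_n\|_\infty\|R_n\|_\infty=O(M_2L_2)$, and (9) gives the second. ∎

### 4.5. *Proof of theorem 3.1*

The windows (7) satisfy the two identities in (W), and $M_2\ge2|a_i|L_1$ for every $i$.

(a) We have $nh^2=n^{1/6}\to\infty$ and $\ell h\to0$. By (12) and remark 2.1, $\varepsilon_1$, $\varepsilon_2$ and all the $\Lambda_n(a_i)$ are $O(h^2\ell^3)=O(n^{-1/3})$. The bias is then $O(n^{-1/3})$ by (5). The variance is $O(\ell^2/n)=O(n^{-2/3})$ by theorem 2.3.

(b) Here $k_r(t)=0$ for $|t|\ge h$. The numbers $1/M_1$, $1/(4L_1)$ and, for $a_i\ne0$, $1/(4|a_i|L_1)$ are all at least $h$. Thus $\varepsilon_1=\varepsilon_2=0$, and $\Lambda_n(a_i)=0$ by remark 2.1. Since $1/M_2$ and $1/L_2$ are $O(h)$, theorems 2.2 and 2.3 give the result. ∎

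### 4.6. *Proof of theorem 3.2*

Take $U=V=0$ and replace $G$ by $G\mathbf 1_{N^c}$. The set $N$ is Lebesgue-null and carries the singular part of $\mu$, so $\mathrm E\tilde f_n(z)=F$. Inequality (9) still holds, and we conclude as in section 4.2. ∎

## 5. COUNTEREXAMPLES

In both examples $K_1=K_2$ is the standard Gaussian density, all four windows equal $\frac12\mathbf 1_{[-1,1]}$, and

$$h=n^{-1/6},\qquad M_2=L_2=M:=h^{-3/4},\qquad M_1=L_1=2M.$$

All the hypotheses stated in (Sabre, 2003), including (3), hold. The kernel tail terms in its theorems 2.2 and 2.3 decrease faster than any power of $n$. Those theorems therefore assert a bias $O(h^2)$ and a variance $O(1/(nh^2))$.

We take $z=(0,0)$ and $f(s,t)=(4\pi)^{-1}e^{-(s^2+t^2)/2}$, which is smooth and has mass $1/2$.

*Example 5.1 (the window widths cannot be omitted).* Put the remaining mass at the origin. Gaussian convolution, together with $h\le1$ and $U^2+V^2\ge1/(2M^2)$, gives

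$$F=\frac{f(z)}{1+h^2}\,\mathrm E\exp\Big(-\frac{U^2+V^2}{2(1+h^2)}\Big)\le f(z)\exp\Big(-\frac1{8M^2}\Big).$$

The atom contributes at most $\varepsilon_1\varepsilon_2=o(h^2)$. Since $M^{-2}=h^{3/2}$, it follows that

$$h^{-2}\big(\mathrm E\hat g_n(z)-f(z)\big)\to-\infty.$$

*Example 5.2 (a hypothesis is needed on the lines).* Put the remaining mass on the line $y=x$, with $\varphi_1=K_1/2$. Here $S_n=R_n$ equals $M$ on $1/(2M)<|u|\le1/M$ and vanishes elsewhere. Thus $G(s,t)=H(s)H(t)$, where $H=S_n*k_1$ is a probability density bounded by $M$.

For $t\in[5/(8M),7/(8M)]$ and large $n$,

$$H(t)\ge M\,\mathrm P\big(|h\xi|<1/(8M)\big)\ge M/2.$$

Integrating along this part of the line gives, for some $c>0$,

$$\mathrm E\hat g_n(z)=\int G\,d\mu\ge cM\to\infty,\qquad \int G^2\,d\mu\ge cM^3.$$

So the estimate is not asymptotically unbiased. Also $\int G\,d\mu\le\|f\|_\infty+\|\varphi_1\|_\infty\int H^2=O(M)$. Hence, for large $n$,

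$$\operatorname{Var}\hat g_n(z)\ge\frac{cM^3}{2n}=\frac{c}{2nh^{9/4}},$$

which is not $O(1/(nh^2))$.

## SUMMARY

*A short proof of a corrected theorem on the density of the continuous part of a mixed measure*

Sabre (2003) proposed a four-window kernel estimate of the density of a bivariate law that also charges finitely many points and lines. We give a short proof, based on the positivity of the smoothing weights, that it is asymptotically unbiased and consistent. Off the lines, the original hypotheses suffice. On a line of nonzero slope we add one condition on the tuning, which is necessary wherever the density on that line is positive. Under these hypotheses we obtain the announced variance rate and, for smooth densities, a corrected bias rate. Two examples show that the printed theorem is false without these changes.
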